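\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tp}{^\top}
\newcommand{\la}{\underline{\alpha}}
\newcommand{\ua}{\overline{\alpha}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Global Exponential Stabilization\\ on the $n$-Dimensional Sphere by Synergistic Hybrid Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof that the hybrid controller of Casau, Mayhew, Sanfelice and Silvestre globally exponentially stabilizes a point of the sphere $\Sn$, $n\geq 1$. The proof covers their whole range of parameters and yields their constants. The original argument solves two constrained optimization problems by Lagrange multipliers. We replace the first by an average over two points and the second by the Cauchy--Schwarz inequality, and we use no stability theorem for hybrid systems. The same proof shows that two suitably placed values of the controller state are enough.
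\end{abstract}

\section{Introduction}

\subsection{Motivation and Problem Statement}

In this paper, we revisit the stabilization of a point $r$ of the sphere $\Sn:=\{x\in\R^{n+1}:|x|=1\}$, $n\geq1$, for the system
\begin{equation}\label{eq:plant}
\dot x=\Pi(x)\omega,\qquad \Pi(x):=I-xx\tp,
\end{equation}
with state $x\in\Sn$ and input $\omega\in\R^{n+1}$. For $n=2$, this models the steering of a direction, such as the thrust axis of a quadrotor. No continuous time-invariant feedback makes $r$ globally asymptotically stable \citep{bhat}. Gradient descent on a potential function, for instance, stalls at the maximum of the potential. Synergistic hybrid feedback avoids this obstruction by keeping a family of potentials, indexed by a controller state $y$, and changing $y$ when doing so lowers the potential by a prescribed amount $\delta$.

This method gives global asymptotic stability on spheres \citep{mayhew} and global exponential stability on $\mathrm{SO}(3)$ \citep{lee15,berkane17} and on $\mathbb{S}^2$ \citep{lee16}. Related designs switch between the charts of a compact manifold \citep{casau17} or stabilize a pair of antipodal points \citep{tong}. Global exponential stability on every $\Sn$ was announced in \citet{casau15} and proved in \citet{casau19}, using the potentials
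\begin{equation}\label{eq:V}
V(x,y):=\frac{1-r\tp x}{1-r\tp x+k(1-y\tp x)},\qquad
y\in\Q_\gamma:=\{y\in\Sn:r\tp y\leq\gamma\}.
\end{equation}
Their main theorem gives explicit exponential bounds whenever
\begin{equation}\label{eq:param}
k>0,\qquad -1<\gamma<1,\qquad 0<\delta<\Delta:=\frac{k(1+\gamma)}{2+k(1+\gamma)}.
\end{equation}
It is Theorem~4 of \citet{casau19}, supported by their Theorems~2 and~3 and Corollary~1; we use the numbering of the arXiv version. The other works above analyze different controllers, and we know of no other proof of this theorem.

Most of the original proof is spent on the threshold $\Delta$. The minimizers of $V(x,\cdot)$ over the cap $\Q_\gamma$ are computed in four cases, one of them by Lagrange multipliers. The resulting piecewise formula for the minimum is then differentiated and maximized over $x$. A second multiplier computation bounds the denominator of \eqref{eq:V}. Finally, stability is deduced by verifying regularity conditions on the closed loop and applying general results of \citet{goebel} and \citet{casau17b}.

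\subsection{Contributions}

The controller, the function \eqref{eq:V} and the constants are those of \citet{casau19}. Our contribution is a simpler proof of their theorem, which is Theorem~\ref{thm:main} below.
\emph{The threshold by averaging:} the expression $1-y\tp x$ is affine in $y$, and $\gamma r$ is the midpoint of two points of $\Q_\gamma$. In Lemma~\ref{lem:gap}, averaging over these two points gives the exact threshold $\Delta$ from one identity, without locating any minimizer.
\emph{Elementary estimates:} the bounds on the denominator follow from the Cauchy--Schwarz inequality, and the gradient identity, which \citet{casau19} state without proof, follows from the Pythagorean theorem. Stability is then obtained from the definition of a solution. Beyond calculus, the only outside result used for the main theorem is Peano's existence theorem.
\emph{Two by-products:} under \eqref{eq:param}, the theorem remains true when $\Q_\gamma$ is replaced by any compact subset that contains the two points. Also, the decay rate can be taken independent of $\delta$, at the price of a larger multiplicative constant.

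Section~\ref{sec:prelim} fixes the notion of solution. Section~\ref{sec:syn} proves the theorem and then recovers the geodesic property of solutions that begin with a jump. Section~\ref{sec:concl} concludes. We do not revisit the quadrotor design of \citet{casau19}; its hypothesis on the potential function (their Assumption~2) is supplied by Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm. A function on $\Sn$ is continuously differentiable if it has such an extension to a neighborhood of $\Sn$, and $\nabla$ is the Euclidean gradient of the extension. For $x,z\in\Sn$ and $w\in\R^{n+1}$, the height function $h_z$ and the projection $\Pi$ satisfy
\begin{equation}\label{eq:basic}
h_z(x):=1-z\tp x=\tfrac12|x-z|^2,\qquad
w\tp\Pi(x)w=|\Pi(x)w|^2=|w|^2-(x\tp w)^2 .
\end{equation}
Peano's theorem states that a differential equation with continuous right-hand side on an open subset of a Euclidean space has a local solution from every point. It also applies to a continuous tangent vector field $f$ on $\Sn$, because the solutions of $\dot z=f(z/|z|)$ have constant norm.

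Following \citet{goebel}, a hybrid system has the form
\[
\dot\xi=F(\xi)\quad \xi\in C,\qquad\qquad \xi^+\in G(\xi)\quad \xi\in D .
\]
A solution $\xi(t,j)$ starts in $C\cup D$ and is defined on a finite or infinite union of sets $[t_j,t_{j+1}]\times\{j\}$, where $0=t_0\leq t_1\leq\cdots$. The last interval, if there is one, may be open on the right or unbounded. On each interval, $\xi(\cdot,j)$ is locally absolutely continuous, lies in $C$ at interior times and satisfies the differential equation almost everywhere. Between consecutive intervals it jumps: $\xi(t_{j+1},j)\in D$ and $\xi(t_{j+1},j+1)\in G(\xi(t_{j+1},j))$. A solution is maximal if it has no proper extension.

Let $|\xi|_\A$ be the distance from $\xi$ to a compact set $\A$. The set $\A$ is \emph{globally exponentially stable in the $t$-direction} if $t$ is unbounded on the domain of every maximal solution and there are $c_1,c_2>0$ such that $|\xi(t,j)|_\A\leq c_1e^{-c_2t}|\xi(0,0)|_\A$ along all solutions.

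\section{Synergistic Potential Functions on $\Sn$}\label{sec:syn}

Let $\Q$ be a nonempty compact subset of a Euclidean space, and put $\X:=\Sn\times\Q$ and $\A:=\{r\}\times\Q$, so that $|(x,y)|_\A=|x-r|$ on $\X$. Until Section~\ref{sec:construct}, $V:\X\to\R$ is any continuous function such that each $V^y:=V(\cdot,y)$ is continuously differentiable. Define
\[
\nu(x):=\min_{y\in\Q}V(x,y),\qquad
\varrho(x):=\argmin_{y\in\Q}V(x,y),\qquad
\mu(x,y):=V(x,y)-\nu(x).
\]
Since $V$ is uniformly continuous, $\nu$ and $\mu$ are continuous.

\begin{definition}[\citealp{mayhew,casau19}]
The function $V$ is a centrally synergistic potential function relative to $r$, with synergy gap exceeding $\delta>0$, if it is nonnegative, vanishes exactly on $\A$, and satisfies $\mu(x,y)>\delta$ whenever $x\neq r$ and $\Pi(x)\nabla V^y(x)=0$.
\end{definition}

Given $\delta>0$, the controller applies $\omega=-\nabla V^y(x)$ to \eqref{eq:plant} and, at jumps, resets $y$ to a minimizer. The closed loop is
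\begin{equation}\label{eq:loop}
\begin{aligned}
\dot x&=-\Pi(x)\nabla V^y(x), &\dot y&=0, &\quad (x,y)&\in C:=\{(x,y)\in\X:\mu(x,y)\leq\delta\},\\
x^+&=x, & y^+&\in\varrho(x), & (x,y)&\in D:=\{(x,y)\in\X:\mu(x,y)\geq\delta\}.
\end{aligned}
\end{equation}
By \eqref{eq:basic}, $\dot V=-|\Pi(x)\nabla V^y(x)|^2$ during flows. The next criterion is Theorem~2 of \citet{casau19}. The direct proof uses standard ideas: compare \citet[Theorem~1]{berkane17} for the estimate and \citet[Proposition~6.10]{goebel} for the continuation of solutions.

\begin{theorem}\label{thm:criterion}
Let $\delta>0$, and suppose that there are $p,\la,\ua,\lambda>0$ such that
\begin{subequations}\label{eq:cond}
\begin{align}
\la|x-r|^p\leq V(x,y)&\leq\ua|x-r|^p &&\forall (x,y)\in\X,\label{eq:cond1}\\
|\Pi(x)\nabla V^y(x)|^2&\geq\lambda V(x,y) &&\forall (x,y)\in C.\label{eq:cond2}
\end{align}
\end{subequations}
Then $\A$ is globally exponentially stable in the $t$-direction for \eqref{eq:loop}, and every solution satisfies
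\begin{equation}\label{eq:estimate}
|x(t,j)-r|\leq(\ua/\la)^{1/p}e^{-\lambda t/p}\,|x(0,0)-r| .
\end{equation}
\end{theorem}

\begin{proof}
Let $V_0$ be the initial value of $V$ along a solution. During flows $\dot V\leq-\lambda V$, and each jump lowers $V$ by $\mu\geq\delta$. Hence $V\leq e^{-\lambda t}V_0$, which gives \eqref{eq:estimate} by \eqref{eq:cond1}. Since $V\geq0$, there are at most $V_0/\delta$ jumps.

Suppose that $T:=\sup t$ is finite for a maximal solution with $J$ jumps. On its last interval, $y$ is constant and $\dot x$ is bounded, so $x$ has a limit at $T$. By maximality, $(T,J)$ belongs to the domain. If $\mu\geq\delta$ there, the solution can be extended by a jump. If $\mu<\delta$, Peano's theorem extends the flow, which stays in $C$ for a short time because $\mu$ is continuous. Both cases contradict maximality.
\end{proof}

\subsection{A Centrally Synergistic Potential Function on $\Sn$}\label{sec:construct}

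From now on, $k>0$, $\gamma\in(-1,1)$ and $V$ is given by \eqref{eq:V}, that is,
\[
V(x,y)=\frac{h_r(x)}{d(x,y)},\qquad d(x,y):=h_r(x)+kh_y(x).
\]
Since $n\geq1$, we may fix a unit vector $u$ orthogonal to $r$. Let $\Q$ be any compact set such that
\begin{equation}\label{eq:Q}
\{y_+,y_-\}\subset\Q\subset\Q_\gamma,\qquad y_\pm:=\gamma r\pm\sqrt{1-\gamma^2}\,u .
\end{equation}
The choice $\Q=\Q_\gamma$ gives the controller of \citet{casau19}. We begin with short proofs of their Lemmas~A.2 and~1.

\begin{lemma}\label{lem:V}
Let $s:=\sqrt{1+2k\gamma+k^2}$. On $\X$, we have
\begin{gather}
0<1+k-s\leq d\leq 1+k+s,\label{eq:d}\\
|\Pi(x)\nabla V^y(x)|^2=\frac{2k(1-r\tp y)}{d^2}\,V(1-V).\label{eq:grad}
\end{gather}
\end{lemma}

\begin{proof}
We have $d=1+k-(r+ky)\tp x$ and $|r+ky|^2=1+2k\,r\tp y+k^2\leq s^2<(1+k)^2$. The Cauchy--Schwarz inequality gives \eqref{eq:d}.

Put $a:=h_r(x)$, $b:=h_y(x)$ and $w:=ay-br$. The quotient rule gives $\nabla V^y(x)=kw/d^2$. Since $x\tp w=a(1-b)-b(1-a)=a-b$, it follows from \eqref{eq:basic} that
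\[
|\Pi(x)w|^2=(a^2+b^2-2ab\,r\tp y)-(a-b)^2=2ab(1-r\tp y).
\]
Multiplying by $k^2/d^4$ and using $V(1-V)=kab/d^2$ yields \eqref{eq:grad}.
\end{proof}

By \eqref{eq:grad}, the decay condition \eqref{eq:cond2} holds as soon as $V$ is bounded away from $1$ on $C$. As $V\leq\nu+\delta$ on $C$, all we need is an upper bound on $\nu$. The next lemma is the key step: the two fixed points $y_\pm$ already give the best such bound.

\begin{lemma}\label{lem:gap}
With $\Delta$ as in \eqref{eq:param}, we have $\nu(x)\leq1-\Delta$ for every $x\in\Sn$, with equality at $x=-r$.
\end{lemma}

\begin{proof}
The midpoint of $y_+$ and $y_-$ is $\gamma r$. Therefore
\begin{equation}\label{eq:average}
\frac{h_{y_+}(x)+h_{y_-}(x)}{2}=1-\gamma\,r\tp x
=\frac{1+\gamma}{2}\,h_r(x)+\frac{1-\gamma}{2}\,h_{-r}(x).
\end{equation}
The last term is nonnegative, so $h_y(x)\geq\frac{1+\gamma}{2}h_r(x)$ for some $y\in\{y_+,y_-\}$. For this $y$,
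\[
\nu(x)\leq V(x,y)\leq\frac{2}{2+k(1+\gamma)}=1-\Delta .
\]
Finally, $V(-r,y)=2/(2+k(1+r\tp y))\geq1-\Delta$ for every $y\in\Q$.
\end{proof}

The main theorem now follows by substitution, as in \citet{casau19}.

\begin{theorem}\label{thm:main}
Let $n\geq1$ and $r\in\Sn$, and let $k,\gamma,\delta$ satisfy \eqref{eq:param}. Let $\Q$ be the cap $\Q_\gamma$ or, more generally, a compact set satisfying \eqref{eq:Q}. Then the function $V$ in \eqref{eq:V} is a smooth centrally synergistic potential function relative to $r$ with synergy gap exceeding $\delta$, and
\[
V^*:=\max_{C}V\leq1-\Delta+\delta<1 .
\]
It satisfies \eqref{eq:cond} with $p=2$ and
\begin{equation}\label{eq:constants}
\la=\frac{1}{2(1+k+s)},\qquad
\ua=\frac{1}{2(1+k-s)},\qquad
\lambda=\frac{2k(1-V^*)(1-\gamma)}{(1+k+s)^2},
\end{equation}
where $s=\sqrt{1+2k\gamma+k^2}$. Consequently, $\A$ is globally exponentially stable in the $t$-direction for \eqref{eq:loop}.
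\end{theorem}

\begin{proof}
By \eqref{eq:d}, $V$ is smooth near $\X$, and $V=|x-r|^2/(2d)$ satisfies \eqref{eq:cond1} on $\X$. If $x\neq r$ and $\Pi(x)\nabla V^y(x)=0$, then $V(x,y)=1$ by \eqref{eq:grad}, so $\mu(x,y)\geq\Delta>\delta$ by Lemma~\ref{lem:gap}. Thus the synergy gap exceeds $\delta$.

The set $C$ is compact and contains $\A$, so $V^*$ exists. On $C$, Lemma~\ref{lem:gap} gives $V\leq\nu+\delta\leq1-\Delta+\delta<1$; in particular, $\lambda>0$. Inserting $1-V\geq1-V^*$, $1-r\tp y\geq1-\gamma$ and $d\leq1+k+s$ into \eqref{eq:grad} gives \eqref{eq:cond2}. Theorem~\ref{thm:criterion} now applies.
\end{proof}

This completes the proof of the main theorem. The rest of the section records consequences.

\emph{Robustness.} The sets $C$ and $D$ are closed and the flow map is continuous. On $D$, the jump map has nonempty values and the compact graph $\{((x,y),(x,y')):\mu(x,y)\geq\delta,\ \mu(x,y')=0\}$. Hence the hybrid basic conditions \citep[Assumption~6.5]{goebel} hold. These are the conditions from which \citet{casau19} derive robustness to small perturbations.

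\emph{Sharpness.} For $\Q=\Q_\gamma$, the range of $\delta$ cannot be enlarged. By \eqref{eq:grad} and Lemma~\ref{lem:gap}, the point $(-r,-r)$ is an equilibrium of the flow with $\mu=\Delta$. It gives a constant solution outside $\A$ whenever $\delta\geq\Delta$.

\emph{Two modes.} For $\Q=\{y_+,y_-\}$, the jump rule is a comparison of two numbers. Synergistic families with two members are known for other potentials; see \citet{berkane17b} on $\mathrm{SO}(3)$ and the example on $\mathbb{S}^2$ in \citet{abdelgalil}.

Finally, the factor $1-V^*$ can be removed from the decay rate.

\begin{corollary}\label{cor:rate}
Under the assumptions of Theorem~\ref{thm:main}, every solution to \eqref{eq:loop} satisfies
\[
|x(t,j)-r|\leq\sqrt{\frac{\ua}{\la\,(\Delta-\delta)}}\;e^{-\lambda_0t/2}\,|x(0,0)-r|,
\qquad \lambda_0:=\frac{2k(1-\gamma)}{(1+k+s)^2}.
\]
\end{corollary}

\begin{proof}
From outside the closed set $C$, a solution can only jump, and it lands in $C$ with the same $x$. We may therefore assume that it starts in $C$, so that $V\leq V_0\leq1-\Delta+\delta$ throughout. The function $W:=V/(1-V)$ does not increase at jumps. During flows, Lemma~\ref{lem:V} gives $\dot W=\dot V/(1-V)^2\leq-\lambda_0W$. Hence $V\leq W\leq e^{-\lambda_0t}V_0/(\Delta-\delta)$, and \eqref{eq:cond1} gives the claim.
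\end{proof}

\subsection{Minimal Geodesics}

\citet[Lemma~3]{casau19} also use their formula for $\varrho$ to show that $x$ takes a shortest path to $r$ after a jump. The rotational symmetry of the cap is enough for this. Their lemma is worded for solutions that start in $D$, and its proof takes the first move to be a jump. We state that hypothesis explicitly; it is automatic if $\mu>\delta$ initially.

\begin{lemma}\label{lem:geo}
Assume \eqref{eq:param} and $\Q=\Q_\gamma$. Along every maximal solution to \eqref{eq:loop} that begins with a jump, $x$ moves monotonically along a minimal geodesic from $x(0,0)$ to $r$.
\end{lemma}

\begin{proof}
At a jump $V\geq\delta$, so $x\neq r$ and the new $y$ minimizes $y\tp x$ over $\Q_\gamma$. Write $x=c(\theta_0)$, where $\theta_0\in(0,\pi]$, $c(\theta):=r\cos\theta+v\sin\theta$, and $v$ is a unit vector orthogonal to $r$. If $\theta_0<\pi$, comparing $y$ with the points that have the same value of $r\tp y$ shows that its component orthogonal to $r$ is a nonpositive multiple of $v$. If $\theta_0=\pi$, we choose $v$ so that the same holds. Thus $y=c(\theta_y)$ with $\theta_y\in[\pi,2\pi)$, and $\theta_0<\theta_y$ because $V(x,y)=\nu(x)<1=V(y,y)$.

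Since $\nabla V^y$ is a linear combination of $r$ and $y$, the smooth vector field in \eqref{eq:loop} is tangent to the circle $c$. By \eqref{eq:grad}, it vanishes exactly at $r$ and $y$. The arc $0<\theta<\theta_y$ is therefore invariant, and $V^y(c(\theta))$ increases strictly from $0$ to $1$ along it. So $\theta$ decreases strictly during the flow. As $\mu=0$ just after a jump, any next jump occurs at a later time, hence at some $\theta\in(0,\pi)$, and the argument repeats with the same $v$. Thus $\theta$ decreases from $\theta_0$, and it tends to $0$ by Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have proved the global exponential stabilization theorem of \citet{casau19} for their controller, their full parameter range and their constants. The explicit minimizer of the potential is useful for implementing the jump rule on the cap, but the stability proof does not need it. The identity \eqref{eq:average} gives the exact threshold for $\delta$, and it shows that the two controller states $y_\pm$ suffice.

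\end{document}
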